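\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\IIC}{\mathrm{IIC}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{assumption}{Assumptions}

\title{A Short Proof of a Corrected PAC-Bayes Bound for the\\
Interpolating Information Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Interpolating Information Criterion (IIC) ranks models that fit their training data exactly. Hodgkinson, van der Heide, Salomone, Roosta and Mahoney stated a PAC-Bayes bound on the test error in terms of this criterion. That theorem is false as stated, so we do not prove it: for a polynomial regression model meeting all of its assumptions, its upper bound on the mean-squared error tends to $-\infty$. We prove a corrected bound of the same form, using only Markov's inequality, one local change of variables, and Laplace's method in Euclidean space. No result on the IIC is imported, and neither Bayesian duality nor the coarea formula is needed. When the residuals satisfy a small-ball condition, the corrected bound controls the test error by a constant multiple of $e^{\IIC}$, up to stated remainder terms.
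\end{abstract}

\section{Introduction}

Models with more parameters than data can fit noisy labels exactly and still predict well \cite{bartlett,belkin}. Training error cannot distinguish between such models, and the classical information criteria do not apply to them. The \emph{Interpolating Information Criterion} (IIC) \cite{iic} addresses this by approximating the marginal likelihood when the likelihood and the prior are both taken to low temperature.

Marginal likelihoods are linked to test error by \emph{PAC-Bayes bounds} \cite{germain}. On this basis, Hodgkinson et al.\ \cite[Theorem 1]{source} asserted that the risk of the cold posterior is at most an affine function of the IIC, and the assertion has since been quoted in \cite{hu}. Theirs is the only argument for it that we know. It combines the Donsker--Varadhan inequality with an expansion taken from \cite{iic}. That expansion rests in turn on the coarea formula, a dual Bayesian model, and Laplace's method on submanifolds.

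We set out to simplify this argument, but the statement itself fails (Proposition~\ref{prop:false}), because a factor is lost between two normalizing constants. We therefore prove a corrected statement (Theorem~\ref{thm:main}) and list exactly how it differs. Two observations keep the proof short. An exponential moment under the posterior is a ratio of two integrals, and Markov's inequality bounds the numerator directly. The denominator is the marginal likelihood, for which only a \emph{lower} bound is required, so everything outside one coordinate patch can be discarded.

The individual tools have precedents. Markov's inequality is applied directly to Gibbs posteriors by Maurer \cite{maurer} (see also \cite{rivasplata}), whose zero-temperature results require the empirical minimizers to have positive prior mass. Taking the exponential moment of the loss at the temperature of the posterior is the idea behind Zhang's information exponential inequality \cite{zhang,grunwald}. Union bounds over a grid of prior scales appear in \cite{langford,dziugaite}, local coordinates about a manifold of minimizers in \cite{hwang}, and small-ball conditions in \cite{mendelson}. The form of the marginal likelihood expansion is due to \cite{iic}.

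\section{Interpolating Regime}

Let $(x_i,y_i)\in\mathcal{X}\times\R^m$, $i=1,\dots,n$, be iid with law $\mathcal{D}$, and put $N=mn$. Fix a measurable model $f:\mathcal{X}\times\R^d\to\R^m$ with $d>N$, and a regularizer $R:\R^d\to\R$ with unique minimizer $\theta_0$. These may depend on $n$, but not on the sample. Write $F(\theta)=(f(x_i,\theta))_{i=1}^n$ and $Y=(y_i)_{i=1}^n$, both in $\R^N$, and let
\[
L_n(\theta)=\tfrac1n\|F(\theta)-Y\|^2,\qquad \M=\{\theta:F(\theta)=Y\}.
\]

\begin{definition}
The interpolator $\theta^\star$ is the minimizer of $R$ over $\M$, assumed unique. Its excess regularization is $\Delta=R(\theta^\star)-R(\theta_0)$.
\end{definition}

For temperatures $\gamma,\tau>0$, define the Gaussian likelihood and the prior by
\[
p_\gamma=(\pi\gamma)^{-N/2}e^{-nL_n/\gamma},\qquad
\pi_\tau=\frac{w_\tau}{C_\tau},\quad\text{where}\quad
w_\tau=e^{-(R-R(\theta_0))/\tau},\quad C_\tau=\int_{\R^d}w_\tau\,\dd\theta.
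\]
The marginal likelihood is $\Z_{\gamma,\tau}=\E_{\pi_\tau}p_\gamma$, and the posterior is $\rho_\gamma=p_\gamma\pi_\tau/\Z_{\gamma,\tau}$.\footnote{This scaling of $\gamma$ follows the appendix of \cite{source}. Its main text differs by a factor $n$, which is immaterial when $\gamma\to0^+$ first.} The \emph{cold posterior} regime is $\gamma\to0^+$, with $\tau=2\Delta/N$. So that the prior and the IIC are defined, we assume throughout that $\Delta>0$, that $C_\tau<\infty$ at this $\tau$, and that $\nabla^2R(\theta_0)$ is non-singular.

\section{PAC-Bayes Bounds}

The true risk is $L(\theta)=\E_{\mathcal D}\|f(x,\theta)-y\|^2$. Besides $\Delta$, the bound of \cite{source} involves three quantities.
\begin{itemize}[leftmargin=*]
\item \textbf{Sharpness:} $S=\log\det(DF(\theta^\star)DF(\theta^\star)^\top)$.
\item \textbf{Dispersion:} $P=\frac2n\log\E_{\mathcal D}\,e^{n(L(\theta_0)-L_n(\theta_0))}$.
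\item \textbf{Curvature:} $K=\log\det\nabla^2_{\M}R(\theta^\star)-\log\det\nabla^2R(\theta_0)$, where the manifold Hessian $\nabla_\M^2R(\theta^\star)$ is viewed as an operator on the tangent space of $\M$.
\end{itemize}
The criterion is $\IIC=\log(\Delta/N)+(S+K)/N$.

\begin{assumption}
Conditions (A)--(G) are those of \cite{source}, understood almost surely. Condition (H) is the usual hypothesis for applying Laplace's method to $C_\tau$, a step also taken there.
\begin{enumerate}[label=(\Alph*),leftmargin=1cm,itemsep=0pt]
\item $F$ and $R$ are infinitely differentiable.
\item $\M\neq\emptyset$, and $DF$ has rank $N$ everywhere.
\item $\pi_\tau\det(DF\,DF^\top)^{-1/2}\in L^1(\R^d)$.
\item $\nabla^2_\M R(\theta^\star)$ is invertible.
\item $R\le M\|\cdot\|^p$ for some $M,p>0$.
\item The normalizing constant of $\rho_\gamma$ stays bounded as $\gamma\to0^+$.
\item $R(\theta^\star)$ is bounded uniformly in $n$.
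\item $\inf_{\|\theta-\theta_0\|\ge\epsilon}R(\theta)>R(\theta_0)$ for every $\epsilon>0$.
\end{enumerate}
\end{assumption}

Theorem 1 of \cite{source} asserts that under (A)--(G), with $\tau=2\Delta/N$ and probability at least $1-\delta$,
\begin{equation}\label{eq:claim}
2\E_{\rho_\gamma}L\le m(1+\log2\pi+\IIC)+P+\tfrac1n\log\delta^{-2}+\OO(n^{-2})+\OO(\gamma)
\end{equation}
as $\gamma\to0^+$ and then $n\to\infty$. As in \cite{iic}, we take the constant in (F) to be $\Z_{\gamma,\tau}$.\footnote{The other readings do not help. If (F) refers to $\E_{\pi_\tau}e^{-nL_n/\gamma}\le1$ or to $1/\Z_{\gamma,\tau}$, the counterexample still satisfies it. If it refers to $1/\E_{\pi_\tau}e^{-nL_n/\gamma}$, then no model satisfies the assumptions: $\M$ is a null set by (A) and (B), so this expectation tends to zero by dominated convergence.}

\begin{proposition}[Counterexample]\label{prop:false}
Let $x$ be uniform on $[0,\frac12]$, let $y=1$, and for $d=n+1$ take
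\[
f(x,\theta)=\theta^\top(1,x,\dots,x^{d-1}),\qquad R(\theta)=\tfrac12\|\theta\|^2.
\]
Almost surely, (A)--(H) hold and $m(1+\log2\pi+\IIC)+P\le\log\frac{4\pi e}{3n}$ for every $n$. Since $L\ge0$, the inequality \eqref{eq:claim} fails with probability one.
\end{proposition}

The error in \cite{source} is the following. The Kullback--Leibler divergence of $\rho_\gamma$ from the prior is correctly bounded by $-\log\E_{\pi_\tau}e^{-nL_n/\gamma}$, but an expansion of $-\log\Z_{\gamma,\tau}$ is then substituted for this quantity. The two differ by $\frac N2\log\frac1{\pi\gamma}$, which diverges in the cold limit.

Restoring that term alone would give a useless bound. Instead, we measure dispersion at the same temperature as the posterior. For a measurable $\phi:\R^d\to\R$, let
\[
q_\gamma(\theta)=(\pi\gamma)^{-m/2}\,\E_{\mathcal D}\,e^{-\|f(x,\theta)-y\|^2/\gamma},\qquad
P_\gamma(\phi)=\tfrac2n\log\E_{\pi_\tau}\big[(e^{\phi}q_\gamma)^n\big].
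\]
Thus $q_\gamma(\theta)$ is a smoothed density of the residual $f(x,\theta)-y$ at zero. It stays bounded as $\gamma\to0^+$ if the residual has a bounded density. Write $V(s)=1+2\log(4+|s|)$, and let $r_{\gamma,\tau}$ denote the remainder in
\begin{equation}\label{eq:r}
-\log\Z_{\gamma,\tau}=\frac\Delta\tau+\frac N2\log(2\pi\tau)+\frac{S+K}2+r_{\gamma,\tau}.
\end{equation}
We can now state the main result. All proofs are in Appendix~\ref{app}.

\begin{theorem}[Corrected PAC-Bayes Bound for Interpolators]\label{thm:main}
Assume (A), (B) and (D). Fix $n$, $\gamma>0$, $0<\delta<1$, and a function $\phi$ that does not depend on the sample. With probability at least $1-\delta$, at $\tau=2\Delta/N$,
\begin{align}
\tfrac2n\log\E_{\rho_\gamma}e^{n\phi}\le{}& m(1+\log4\pi+\IIC)+P_\gamma(\phi)+\tfrac1n\log\delta^{-2}\nonumber\\
&+\tfrac2nV\big(\log C_\tau+\tfrac n2P_\gamma(\phi)\big)+\tfrac2n r_{\gamma,\tau}.\label{eq:main}
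\end{align}
For almost every sample, the remainder behaves as follows as $\gamma\to0^+$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Under (H), there are $a,\tau_1>0$ such that $r_{\gamma,\tau}\le a\tau+\OO(\gamma)$ for each $\tau\le\tau_1$.
\item If $f$ is affine in $\theta$ and $R$ is quadratic, then $r_{\gamma,\tau}=\OO(\gamma)$ for each $\tau>0$.
\end{enumerate}
\end{theorem}

When $L$ is finite we may take $\phi=L$, and the left side of \eqref{eq:main} is then at least $2\E_{\rho_\gamma}L$ by Jensen's inequality. The result differs from \eqref{eq:claim} in four ways.
\begin{itemize}[leftmargin=*]
\item \textbf{Dispersion.} The term $P_\gamma(L)$ replaces $P$. This is the essential correction. For comparison, at $\gamma=1$ and with the prior collapsed onto $\theta_0$, it equals $P-m\log\pi$.
\item \textbf{Constant.} We have $4\pi$ in place of $2\pi$. The expansion used in \cite{source} has $\log(\pi\tau)$, whereas (ii) shows that $\log(2\pi\tau)$ is the correct term in \eqref{eq:r}.
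\item \textbf{Choice of prior.} The term $V$ pays for the dependence of $\tau$ on the sample, which is not accounted for in \cite{source}.
\item \textbf{Remainder.} If $\Delta$ is bounded and $a,\tau_1$ are uniform in $n$ and the sample, as the argument of \cite{source} tacitly supposes, then $\frac2nr_{\gamma,\tau}\le\OO(n^{-2})+\OO(\gamma)$. This uniformity is an additional hypothesis. We show in the appendix that it does not follow from (A)--(H).
\end{itemize}

A different choice of $\phi$ removes the dispersion term altogether.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, let $N\ge2$. Suppose that for some $\kappa>0$ and almost every $\theta$,
\begin{equation}\label{eq:ball}
0<L(\theta)<\infty\qquad\text{and}\qquad q_\gamma(\theta)\le(\kappa/L(\theta))^{m/2}.
\end{equation}
Then with probability at least $1-\delta$,
\begin{equation}\label{eq:cor}
\E_{\rho_\gamma}L\le4\pi e\kappa\,\exp\Big(\IIC+\tfrac2N\big[\log\delta^{-1}+V(\log C_\tau)+r_{\gamma,\tau}\big]\Big).
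\end{equation}
\end{corollary}

The inequality for $q_\gamma$ in \eqref{eq:ball} holds for every $\gamma$ if the standardized residual $(f(x,\theta)-y)/\sqrt{L(\theta)}$ has density at most $\kappa^{m/2}$. For centered scalar Gaussian residuals, $\kappa=1/(2\pi)$. The event in the corollary depends on $\gamma$, but this does not obstruct the cold limit. If \eqref{eq:ball} holds along a sequence $\gamma_k\to0^+$, then by Fatou's lemma, with probability at least $1-\delta$, \eqref{eq:cor} holds for infinitely many $k$.

\section{Discussion and Conclusions}

The IIC does control the test error of the cold posterior, provided that the residuals satisfy a small-ball condition and the Laplace remainder is small. The quantity that it bounds is the \emph{logarithm} of the error. This agrees with a change of units: multiplying $f$ and $y$ by $s$ multiplies $L$ by $s^2$, but adds $\log s^2$ to the IIC.

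Little is lost in the constant. For the Gaussian linear model at the end of the appendix, the risk tends to $2$ and the bound \eqref{eq:cor} tends to $e$.

For affine models with quadratic regularizers, the remainder vanishes in the cold limit at every sample size. For nonlinear models, we have bounded it only sample by sample. A bound uniform in $n$ requires Laplace's method in growing dimension, under quantitative hypotheses such as those of \cite{katsevich}, and we leave this open.

\appendix
\section{Appendix}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Here $F(\theta)=X\theta$ for an $n\times d$ Vandermonde matrix $X$, which has rank $n$ because the $x_i$ are almost surely distinct. The Jacobian is constant, $\M$ is affine, and both Hessians of $R$ are identities. This gives (A)--(E), (H) and $K=0$. The number $\Z_{\gamma,\tau}$ is the density of $\mathcal N(0,\tau XX^\top+\frac\gamma2I)$ at $Y$. It has a finite positive limit as $\gamma\to0^+$, giving (F). Since $(1,0,\dots,0)\in\M$ and $0\notin\M$, we have $0<\Delta=R(\theta^\star)\le\frac12$, giving (G).

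The loss at $\theta_0=0$ is identically one, so $P=0$. Each row of $X$ has squared norm at most $\sum_{k\ge0}4^{-k}=\frac43$, so $S\le n\log\frac43$ by Hadamard's inequality. Hence $\IIC\le\log\frac2{3n}$, which is the claim.
\end{proof}

We use Laplace's method in its textbook form \cite[Chapter IX]{wong}. Let $\Omega$ be $\R^k$ or a closed ball, let $g,h$ be smooth on a neighborhood of $\Omega$, and let $z$ be an interior point with $g(z)>0$ and $\nabla^2h(z)$ positive definite. Suppose that the infimum of $h$ over $\Omega$ outside each neighborhood of $z$ exceeds $h(z)$, and that $ge^{-h/t}$ is integrable for some $t>0$. Then, as $t\to0^+$,
\begin{equation}\label{eq:laplace}
\int_\Omega ge^{-h/t}=(2\pi t)^{k/2}\,\frac{g(z)e^{-h(z)/t}}{\sqrt{\det\nabla^2h(z)}}\,(1+\OO(t)).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The numerator.} For $\tau>0$, let
\[
U(\tau)=\int e^{n\phi}p_\gamma w_\tau\,\dd\theta,\qquad
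c(\tau)=\E\,U(\tau)=\int(e^\phi q_\gamma)^nw_\tau\,\dd\theta>0,
\]
where the second formula uses independence and Tonelli's theorem. For $j\in\mathbb Z$, put $U_j=\sup\{U(\tau):c(\tau)\le e^j\}$, with $\sup\emptyset=0$. Since $R\ge R(\theta_0)$, the function $U$ is nondecreasing. The supremum is therefore a monotone limit along a deterministic sequence, and $\E\,U_j\le e^j$.

As $\sum_{j\in\mathbb Z}(|j|+3)^{-2}<1$, Markov's inequality shows that with probability at least $1-\delta$, we have $U_j\le e^j(|j|+3)^2/\delta$ for all $j$. Taking $j=\lceil\log c(\tau)\rceil$ gives
\[
\log U(\tau)\le\log c(\tau)+V(\log c(\tau))+\log\delta^{-1}
\]
for all $\tau$ at once (trivially so where $c(\tau)=\infty$). We may therefore set $\tau=2\Delta/N$. Substituting $U(\tau)=C_\tau\Z_{\gamma,\tau}\E_{\rho_\gamma}e^{n\phi}$ and $c(\tau)=C_\tau e^{nP_\gamma(\phi)/2}$, we obtain
\[
\log\E_{\rho_\gamma}e^{n\phi}\le-\log\Z_{\gamma,\tau}+\tfrac n2P_\gamma(\phi)+V(\log c(\tau))+\log\delta^{-1}.
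\]
At this $\tau$, \eqref{eq:r} reads $-\log\Z_{\gamma,\tau}=\frac N2(1+\log4\pi+\IIC)+r_{\gamma,\tau}$, and \eqref{eq:main} follows.

\emph{The denominator.} Fix the sample, and let the columns of $T\in\R^{d\times(d-N)}$ be an orthonormal basis of $\ker DF(\theta^\star)$. Consider the coordinates
\[
(u,v)=\Phi(\theta)=\big(T^\top(\theta-\theta^\star),\,F(\theta)-Y\big).
\]
At $\theta^\star$, we have $D\Phi\,D\Phi^\top=\mathrm{diag}(I,DF\,DF^\top)$, so $|\det D\Phi|=e^{S/2}$. Thus $\Phi$ has a smooth local inverse $\psi$, defined near a product $B\times B'$ of closed balls about the origin, with $\psi(0,0)=\theta^\star$ and $\partial_u\psi(0,0)=T$. Discarding the rest of $\R^d$,
\begin{equation}\label{eq:patch}
C_\tau\Z_{\gamma,\tau}\ge\int_{B'}\frac{e^{-\|v\|^2/\gamma}}{(\pi\gamma)^{N/2}}\,G_\tau(v)\,\dd v,\qquad
G_\tau(v)=\int_Bw_\tau(\psi(u,v))\,|\det D\psi(u,v)|\,\dd u.
\end{equation}
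The function $G_\tau$ is smooth and positive, so by \eqref{eq:laplace} the lower bound equals $G_\tau(0)(1+\OO(\gamma))$.

The map $\psi(\cdot,0)$ parameterizes $\M$ near $\theta^\star$, so $h(u)=R(\psi(u,0))-R(\theta_0)$ attains its minimum $\Delta$ on $B$ only at $u=0$. At a critical point, the manifold Hessian may be computed in any chart. Hence $\nabla^2h(0)$ is the matrix of $\nabla^2_\M R(\theta^\star)$ in the basis $T$, and it is positive definite by (D). Applying \eqref{eq:laplace} to $G_\tau(0)$, and also to $C_\tau$ using (H),
\begin{equation}\label{eq:two}
G_\tau(0)=\frac{(2\pi\tau)^{(d-N)/2}e^{-\Delta/\tau-S/2}}{\sqrt{\det\nabla^2_\M R(\theta^\star)}}(1+\OO(\tau)),\qquad
C_\tau=\frac{(2\pi\tau)^{d/2}}{\sqrt{\det\nabla^2R(\theta_0)}}(1+\OO(\tau)).
\end{equation}
Dividing and taking logarithms proves (i).

In case (ii), $\Phi$ is an affine bijection, and we take $B=\R^{d-N}$ and $B'=\R^N$. Then \eqref{eq:patch} is an equality, and $G_\tau$ is a multiple of a Gaussian density. The integrals in \eqref{eq:two} are Gaussian, so both formulas hold without the $\OO(\tau)$ terms.
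\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Take $\phi=\frac m2\log(L/\kappa)$, with $\phi=0$ on the exceptional null set. By \eqref{eq:ball}, $P_\gamma(\phi)\le0$. Since $s\mapsto s+V(s)$ is increasing, we may replace $P_\gamma(\phi)$ by zero in both places in \eqref{eq:main}. The left side is $\frac2n\log\E_{\rho_\gamma}(L/\kappa)^{N/2}$, which is at least $m\log(\E_{\rho_\gamma}L/\kappa)$ by Jensen's inequality. Divide by $m$ and exponentiate.
\end{proof}

The two remaining examples justify remarks in the main text, and are not used in the proofs above.

\paragraph{The remainder need not be uniform.}
In Proposition~\ref{prop:false}, Cauchy--Schwarz gives $\|\theta\|^2\ge\frac34$ on $\M$, so $\tau\ge\frac3{4n}$. Replace $R$ by $\frac12\chi(\|\theta\|^2)$, where $\chi$ is smooth and strictly increasing, $\chi(0)=0$, $\chi'(0)=e^2$, and $\chi(t)=t$ for $t\ge\frac12$. Conditions (A)--(H) persist, and $\Delta$, $S$ and $\tau$ are unchanged, but now $K=-2d$. The regularizer has moved by at most $\frac14$, so $\log\Z_{\gamma,\tau}$ has moved by at most $\frac1{2\tau}\le\frac{2n}3$. The remainder was $\OO(\gamma)$ before the change, so afterwards $\liminf_{\gamma\to0^+}r_{\gamma,\tau}\ge d-\frac{2n}3>\frac n3$.

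\paragraph{A Gaussian linear model.}
Let $d=n^3$, let $x\sim\mathcal N(0,I/d)$ and $y\sim\mathcal N(0,1)$ be independent, and take $f(x,\theta)=x^\top\theta$ and $R=\frac12\|\theta\|^2$. Then $L(\theta)=1+\|\theta\|^2/d$, $K=0$ and $\kappa=1/(2\pi)$. The design matrix satisfies $\E\|XX^\top-I\|_F^2=(n^2+n)/d\to0$. Hence, in probability,
\[
\tau=\tfrac1nY^\top(XX^\top)^{-1}Y\to1,\qquad S/n\to0,\qquad e^{\IIC}\to\tfrac12,\qquad V(\log C_\tau)/n\to0.
\]
By (ii), the right side of \eqref{eq:cor} tends to $e$ as $\gamma\to0^+$ and then $n\to\infty$. The posterior is Gaussian. As $\gamma\to0^+$, its mean tends to $\theta^\star$, where $\|\theta^\star\|^2=n\tau$, and its covariance tends to $\tau TT^\top$. The left side of \eqref{eq:cor} therefore tends to $1+\tau$, and then to $2$.

\end{document}
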